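# Identifying Sparse Causal Networks with Distinct Markov Blankets from Short Episodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mian, Mameche and Vreeken study causal discovery from episodes that come from unknown contexts, and give consistency guarantees as data accumulate. We ask how short the episodes can be for any method to have such a guarantee. We assume positive densities, faithfulness and independently drawn episodes, and take the worst case over the number of variables. For $R$ contexts without selection bias, the general theory of mixtures requires $2R-1$ samples per episode. We show that $\Theta(\log\log R)$ samples are necessary and sufficient to identify the Markov equivalence classes of the networks, if their moral graphs are pairwise different and of bounded degree. For degree one the threshold is $(1+o(1))\log_2\log_2R$. Both conditions on the graphs are needed: $2R-1$ samples remain necessary for pairwise non-equivalent networks of degree three, and for networks of in-degree one with different moral graphs. If each moral graph is shared by up to $K$ episode distributions, identifying those distributions takes $\Theta(K+\log\log R)$ samples per episode. All results concern identifiability. We do not bound the number of episodes.

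**Keywords:** Causal Discovery, Episodic Data, Identifiability, Lower Bounds

## 1 INTRODUCTION

Data collected over time often come in small batches, such as the measurements from one clinic visit or one day at a monitoring station. The samples in a batch share their circumstances, but these are not recorded and may change the causal structure. Mian et al. [1] call the batches *episodes* and the circumstances *contexts*. They state that a minimum description length objective, and their algorithm CONTINENT, recover the Markov equivalence class of every context as the amount of data grows [1, Thm. 3.5, Cor. 4.3]. These statements put no explicit condition on the length of an episode.

To see that some condition is needed, consider three independent standard Gaussian signals and three sensors. Each sensor reports the sign of one signal plus Gaussian noise, and the context decides which sensor is wired to which signal. In any one sample, two of the signals have the same sign. Exchanging their wires leaves the likelihood unchanged and flips the parity of the wiring. With one sample per episode, a world that uses the three even wirings equally often thus looks exactly like one that uses the three odd wirings. The two worlds have no causal network in common, and collecting more episodes does not help.

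With $2^n+1$ signals, the same argument defeats episodes of length $n$, using $R=(2^n+1)!/2$ contexts. This gives a lower bound of only about $\log_2\log_2R$. The general sufficient length is $2R-1$ [2], so one might expect much better counterexamples. We show that, up to a constant factor, there are none when the contexts have different Markov blankets of bounded size.

**Contributions.** For positive densities and independently drawn episodes, we

- show that $\Theta(\log\log R)$ is the shortest identifying length for $R$ contexts with different moral graphs of bounded degree, and find the leading constant for degree one,
- show that below a constant fraction of this length, no method can reliably find even an approximation of one true network,
- show that the threshold rises to exactly $2R-1$ if we drop the degree bound, or if we only require the networks to be non-equivalent,
- extend the identification of the episode distributions to selection on boundedly many variables, when the moral graphs differ by enough edges.

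We first fix the setting, then state the results and describe the construction behind the upper bound. All proofs are in Appendix A.

## 2 PRELIMINARIES

### 2.1 Notation and Problem Setting

We observe continuous variables $X=(X_1,\dots,X_M)$. In the model of [1], context $r$ has a causal DAG $G_r$ and a distribution $P^r$. A hidden selection variable $S$ splits the population into subpopulations, which we call seasons. An episode is a sample from some $P^r(X\mid S=s_k)$, and we call each of these distributions a *regime*. Throughout, $n$ is the number of samples in one episode.

The ignorability condition [1, Assumption 3.4] requires $X_j\perp\!\!\!\perp S\mid \mathbf Z$ for every $j$ and every set $\mathbf Z$ of other observed variables. By the chain rule it implies $X\perp\!\!\!\perp S$ in each context, so under that condition the regimes are just the $P^r$.

**Problem Statement (Informal).** *Given unlimited episodes of length $n$ without context labels, how large must $n$ be to determine the regimes and their causal networks?*

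### 2.2 Causal Networks and Markov Blankets

Let $\nu$ be the standard Gaussian measure on $\mathbb R^M$. A distribution $Q$ is *positive* if it has a density $q>0$ with respect to $\nu$. Its *blanket graph* $H(Q)$ joins $i$ and $j$ when $X_i$ and $X_j$ are dependent given all other variables. The neighbors of a node form its Markov blanket. When we call a distribution faithful to a DAG, we include the Markov condition. We use three known facts.

- **(F1)** If $Q$ is positive and $C$ separates $A$ from $B$ in $H(Q)$, then $X_A\perp\!\!\!\perp X_B\mid X_C$ [6, 7].
- **(F2)** If $Q$ is faithful to a DAG $G$, then $H(Q)$ is the moral graph of $G$, and $Q$ determines the Markov equivalence class (MEC) of $G$ [7].
- **(F3)** Among the strictly positive distributions of binary variables that are Markov to $G$, the faithful ones are dense [8]. They also form an open subset, since faithfulness consists of finitely many open conditions.

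## 3 THEORY

### 3.1 Causal Model

**Assumption 3.1 (Episodic model).** A model $\mathbf P$ consists of a finite set $\mathcal Q$ of positive regimes with frequencies $\pi_Q>0$ that sum to one. Each episode independently draws a regime from $\pi$ and then $n$ i.i.d. samples from that regime. The law of an episode is
$$\mathbf P^{(n)}=\sum_{Q\in\mathcal Q}\pi_Q\,Q^{\otimes n}.$$

Let $\mathcal C(R,K,\Delta)$ be the class of models whose regimes have at most $R$ different blanket graphs, each of maximum degree at most $\Delta$ and each shared by at most $K$ regimes. The number of variables is unrestricted.

**Problem Statement.** *Find the least $n=n^*(R,K,\Delta)\ge1$ such that any two models in $\mathcal C(R,K,\Delta)$ with the same episode law $\mathbf P^{(n)}$ are equal.*

Treating the regimes as arbitrary distributions gives $n^*\le 2RK-1$ [2]. Our main result gives the true order.

**Theorem 3.2 (Shortest identifying length).** *Let $R\ge16$, $K,\Delta\ge1$, and $\ell=\log_2\log_2R$. Then*
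$$\max\{2K,\ \ell-\log_2\ell-1\}\ \le\ n^*(R,K,\Delta)\ \le\ 2K+80\,\Delta^4\ell .$$
*Moreover, $n^*(R,K,1)\le 2K+\ell+O(\log\ell)$, with an absolute implied constant.*

Consider $R$ faithful contexts with ignorable selection and different moral graphs of bounded degree. This is the case $K=1$, so by (F2) episodes of length $O(\log\log R)$ determine all MECs. For degree one and $R=1000$, our proofs give $3\le n^*\le 11$, where the general bound is $1999$.

### 3.2 Lower Bounds

Our counterexamples have no selection bias, so they satisfy Assumptions 3.1, 3.2, 3.4 and 4.1 of [1].

For a permutation $\sigma$ of $\{1,\dots,m\}$, let $P_\sigma$ be the additive noise model
$$Y_j=\operatorname{sgn}(Z_{\sigma(j)})+N_j,\qquad j=1,\dots,m,$$
where all $Z_i$ and $N_j$ are independent standard Gaussians. It is positive, and it is faithful to the DAG with edges $Z_{\sigma(j)}\to Y_j$, which has degree one.

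**Theorem 3.3 (Indistinguishable wirings).** *Let $n\ge1$.*

*(a) If $2^n<m$, then the uniform mixtures of the $P_\sigma$ over even $\sigma$ and over odd $\sigma$ have the same law for episodes of length $n$.*

*(b) Let $b\ge2$ be an integer, $m=3b\,4^{bn}$ and $R=4^{mn}$, so that $\log_2\log_2R=2bn+\log_2(6bn)$. There are two models, each with at most $R$ contexts of the form $P_\sigma$, that have the same law for episodes of length $n$. Each network of one model shares fewer than $m/b$ edges with each network of the other.*

Suppose a learner must output just one true network. In either part, it fails with probability at least $1/2$ on one of the two models, however many episodes it sees. In (b) this holds even if we accept any output within structural Hamming distance $(1-1/b)m$ of a true network, because the two sets of accepted outputs are disjoint. For comparison, the empty graph is at distance $m$.

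Hence, if data grow by adding episodes of a fixed length below these thresholds, no method attains the conclusion of [1, Thm. 3.5]. This does not concern the limit in which each episode grows.

Next we show that neither condition on the graphs in Theorem 3.2 can be removed.

**Theorem 3.4 (When long episodes are unavoidable).** *Let $R\ge2$. There are two models, each with $R$ positive and faithful contexts, that have the same law for episodes of length $2R-2$, and whose $2R$ DAGs are pairwise non-equivalent. This can be achieved in either of two ways:*

*(a) on $6R$ variables, with all DAGs having the same moral graph, of maximum degree three;*

*(b) on $2R+1$ variables, with all DAGs having in-degree at most one and pairwise different moral graphs.*

Since length $2R-1$ always suffices [2], both bounds are exact. In (a), the networks differ only in which triangle of a chain is a v-structure. Thus contexts that differ by an edge inside a Markov blanket can require much longer episodes than contexts whose blankets differ.

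### 3.3 Guarantees under Selection

Selection that depends on few variables changes a blanket graph only locally.

**Corollary 3.5 (Bounded selection).** *Consider models with at most $R\ge16$ positive, faithful contexts whose moral graphs have degree at most $\Delta$. Suppose each context has at most $K$ seasons, and each season has a positive selection probability that depends on at most $d\ge1$ variables. Suppose also that any two moral graphs differ in more than $d(d-1)$ edges. Among these models, episodes of length*
$$n\ge 2K+80(\Delta+d-1)^4\log_2\log_2(RK)$$
*determine all regimes and their frequencies. For $d=1$ they also determine which regimes share a context, and the moral graph of each context.*

The case $d=1$ corresponds to seasons driven by one variable, such as temperature. If we ask only for the graphs, we can also drop the bounds on the numbers of contexts and seasons.

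**Theorem 3.6 (Arbitrarily many regimes).** *Suppose two models on $M\ge2$ variables have blanket graphs of degree at most $\Delta$, and have the same episode law for some $n\ge4\lceil17\Delta^4\ln(M\Delta)\rceil$. Then they have the same inclusion-maximal blanket graphs.*

By Theorem 3.3(a), the order $\log M$ is optimal.

## 4 ALGORITHM

The upper bounds rest on a procedure that builds a statistic singling out one regime. The procedure takes the candidate regimes as input. It is a device for the proof and not a learning algorithm.

### 4.1 Overview

Fix a finite set $\mathcal Q$ of positive regimes. Let $V_1$ be the space of functions $Q\mapsto\int f\,dQ$ on $\mathcal Q$, with $f$ bounded and measurable. Let $V_n$ be the span of all products of $n$ members of $V_1$. We call its members *statistics of order $n$*. Since $V_1$ contains the constants, $V_n\subseteq V_{n+1}$, and orders add under multiplication. Integrating product functions shows that
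$$\sum_Q c_Q\,Q^{\otimes n}=0\quad\Longrightarrow\quad\sum_Q c_Q\,h(Q)=0\ \text{ for all }h\in V_n. \tag{1}$$
A statistic of order $n$ that is nonzero at exactly one regime therefore excludes that regime from every such linear dependence.

> **Algorithm 1: ISOLATE$(\mathcal Q)$**
>
> 1. Set $\mathcal H\leftarrow\{H(Q):Q\in\mathcal Q\}$ and $E_0\leftarrow\emptyset$.
> 2. While some edge $e$ occurs in at least one and at most half of the graphs in $\mathcal H$, add $e$ to $E_0$ and delete from $\mathcal H$ the graphs that lack $e$.
> 3. Choose an inclusion-maximal $H\in\mathcal H$ and a regime $Q$ with $H(Q)=H$.
> 4. Build statistics that are nonzero at $Q$, such that
>    - $h_1$ vanishes at regimes whose graph lacks an edge of $E_0$,
>    - $h_2$ vanishes at regimes whose graph is in $\mathcal H\setminus\{H\}$,
>    - $h_3$ vanishes at the other regimes with graph $H$.
> 5. Return $h_1h_2h_3$.

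The two logarithms have different sources. Halving gives $|E_0|\le\log_2R$. We can then check all edges of $E_0$ together with a statistic of order $O(\Delta^4\log(2|E_0|))$. The graphs that survive the halving have a union of bounded degree, so the order of $h_2$ does not depend on $R$.

### 4.2 Guarantees

For an edge $e$, let $N[e]$ consist of its endpoints and their neighbors. A set $F$ of edges is *scattered* in a graph if the sets $N[e]$, $e\in F$, are pairwise disjoint. We write $U(F)$ for the set of endpoints of $F$.

Let $\epsilon=e_0\otimes e_1-e_1\otimes e_0\in\mathbb R^2\otimes\mathbb R^2$. Let $\mathcal I_k\subseteq(\mathbb R^2)^{\otimes2k}$ be the span of the tensors obtained from $\epsilon^{\otimes k}$ by permuting the $2k$ factors. Our basic test labels edges by vectors in this space.

**Lemma 4.1 (Edge test).** *Let $Q\in\mathcal Q$, let $F$ be scattered in $H(Q)$, and let $U=U(F)$. Give each $e\in F$ a unit vector $u_e\in\mathcal I_k$. There is $h\in V_{2k}$ with $h(Q)\ne0$ such that $h(Q')=0$ whenever the subgraph of $H(Q')$ induced on $U$ has*

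*(i) an isolated vertex, or*

*(ii) a component $\{i,j\}$ with $i\in e$, $j\in f$ and $u_e\perp u_f$.*

With $k=1$, two samples test arbitrarily many edges at once. Write $\mathrm{Cat}_k=\binom{2k}{k}/(k+1)$ and
$$D(t,\Delta)=2\lceil17\Delta^4\ln(2t)\rceil .$$

**Lemma 4.2 (Checking many edges).** *Suppose all blanket graphs in $\mathcal Q$ have degree at most $\Delta$. Let $Q\in\mathcal Q$, and let $E_0$ be a set of at most $t$ edges of $H(Q)$, where $t\ge1$. Some statistic of order $D(t,\Delta)$ is nonzero at $Q$ and vanishes at every regime whose graph lacks an edge of $E_0$. If $\Delta=1$, order $2k$ suffices for any $k\ge1$ with $\mathrm{Cat}_k\ge t$.*

**Theorem 4.3 (Linear independence).** *Let $\mathcal Q$ be the regimes of a model in $\mathcal C(R,K,\Delta)$, with $R\ge2$, and let $t=\lfloor\log_2R\rfloor$. The measures $Q^{\otimes n}$, $Q\in\mathcal Q$, are linearly independent if*
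$$n\ge K-1+D(t,\Delta)+16\Delta^3 .$$
*If $\Delta=1$, it suffices that $n\ge K+2k+1$ for some $k\ge1$ with $\mathrm{Cat}_k\ge t$.*

A mixture of linearly independent components is the only finite mixture with its law on groups of four samples [2, Thm. 4.6]. Applying this to the $Q^{\otimes n}$ shows that episodes of length $4n$ distinguish a model in $\mathcal C(R,K,\Delta)$ from *every* other finite mixture, including ones with more contexts or dense graphs.

## 5 RELATED WORK

Causal discovery from several contexts usually takes the context labels as given [19]. Mian et al. [1] remove this requirement and allow both structural changes and selection. We use their setting and study a resource that their guarantees leave unspecified.

**Grouped Samples.** The closest results concern mixtures observed in groups. The length $2R-1$ goes back to binomial mixtures [4], and it is sharp for general components [2, 5]. Our Lemma A.1 is the known obstruction of components on a line. What Theorem 3.4 adds is a line that passes through many non-equivalent sparse causal models.

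Vandermeulen and Saitenmacher [3] obtain length $(2R-1)/(k-1)$ when every $k$ components are linearly independent. This remains linear in $R$ on our class, because by Theorem 3.3(a) six regimes with different graphs can already be dependent. To our knowledge, no sublinear bound from differences in graph structure alone was known.

**Mixtures of Graphical Models.** With one sample per group, identifiability needs further conditions, such as generic parameters [9], large alphabets and rank conditions [10], or a common DAG [11, 12]. Saeed et al. [13] recover a union graph of a mixture of DAGs. Conditioning on separators to obtain independent blocks, as in Lemma 4.1, is also the starting point of [10, 11]. Our upper bound needs no genericity, and it does not need the union of all the graphs to be sparse.

**Combinatorial Tools.** The halving step is the standard argument for witness sets [14]. Related arguments give logarithmic bounds on the number of comparisons needed for mixtures of permutations [15] and on the number of leaves needed for mixtures of trees [16]. Lemma 4.2 uses a random cover-free family, as in group testing [17]. The space $\mathcal I_k$ and the vanishing of long antisymmetrizers, which underlies Theorem 3.3(a), come from classical invariant theory [18].

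## 6 DISCUSSION AND CONCLUSION

The episode length needed to identify causal networks depends on how the contexts differ. For positive, faithful contexts without selection bias, different Markov blankets of bounded size give a threshold of $\Theta(\log\log R)$. If the blankets may coincide or be large, it is $2R-1$.

The upper bound does not work by sorting episodes into contexts. With positive regimes and a fixed length, every rule for doing so errs with positive probability. Identification instead uses averages over all episodes.

Several questions remain open. We give neither an efficient estimator nor a bound on the number of episodes. The factor $\Delta^4$ and the constant $80$ are not optimized. Finally, under non-ignorable selection we identify the regimes, and for selection on one variable the moral graphs, but we do not claim to recover the MECs of the unselected populations.

## A THEORY

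### A.1 Lower Bounds

A nontrivial relation $\sum_Qc_QQ^{\otimes n}=0$ has $\sum_Qc_Q=0$. Normalizing its positive and negative parts therefore gives two models with disjoint sets of regimes and the same episode law. We use this repeatedly.

**Proof of Theorem 3.3.** Write an episode as $(z_i^l,y_j^l)$ with $l=1,\dots,n$, and let $\varphi$ be the standard Gaussian density. Let $\xi_i=(\operatorname{sgn}z_i^l)_l\in\{\pm1\}^n$ be the sign pattern of signal $i$, and put $\kappa(\xi,y_j)=\prod_l\varphi(y_j^l-\xi^l)$. The Lebesgue density of $P_\sigma^{\otimes n}$ is
$$\prod_{i,l}\varphi(z_i^l)\ \prod_{j=1}^m\kappa(\xi_{\sigma(j)},y_j). \tag{2}$$

(a) Summing (2) with weights $\operatorname{sgn}(\sigma)$ gives $\prod_{i,l}\varphi(z_i^l)\cdot\det[\kappa(\xi_i,y_j)]_{i,j}$. Since $m>2^n$, two of the $\xi_i$ coincide, and the determinant is zero.

(b) Every density (2) lies in the span of the $4^{mn}$ functions
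$$\prod_{i,l}\varphi(z_i^l)\cdot\mathbf 1[(\xi_1,\dots,\xi_m)=\alpha]\cdot\prod_j\kappa(\beta_j,y_j),\qquad \alpha,\beta\in(\{\pm1\}^n)^m .$$
Put $v=m/b=3\cdot4^{bn}$. A permutation agrees in at least $v$ places with at most $\binom mv(m-v)!=m!/v!$ permutations. Greedy choice thus gives at least $v!$ permutations that pairwise agree in fewer than $v$ places. We have $v!\ge(v/\mathrm e)^v>4^{bnv}=4^{mn}$. Any $4^{mn}+1$ of these permutations have linearly dependent episode laws, which gives the two models. ∎

**Lemma A.1 (Regimes on a line).** *Let $Q_\lambda$ be a nonconstant affine function of $\lambda$, and let $\lambda_1<\dots<\lambda_L$, with $L\ge3$, give positive distributions. There are two models, one supported on all $Q_{\lambda_a}$ with $a$ odd and one on all those with $a$ even, that have the same episode law for every $n\le L-2$.*

**Proof.** The numbers $c_a=\prod_{b\ne a}(\lambda_a-\lambda_b)^{-1}$ alternate in sign. By Lagrange interpolation, $\sum_ac_af(\lambda_a)=0$ for every polynomial $f$ of degree at most $L-2$. The measure $Q_\lambda^{\otimes n}$ is a polynomial in $\lambda$ of degree at most $n$. ∎

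**Proof of Theorem 3.4.** Put $L=2R$ and $w_a=a/(L+1)$. By Lemma A.1, it suffices to find $L$ distinct points on a line of distributions that are faithful to suitable DAGs.

We may work with strictly positive discrete distributions. To make a variable continuous, split $\mathbb R$ into one interval per value, and replace the value by an independent Gaussian conditioned on its interval. This map is linear and injective on distributions. It yields positive distributions and preserves all conditional independences and dependences.

*Part (a).* Take variables $A_a,B_a,C_a\in\{\pm1\}$ for $a=1,\dots,L$. Let $G_0$ have the edges
$$A_a\to B_a,\qquad A_a\to C_a,\qquad B_a\to C_a,\qquad C_a\to A_{a+1}\ \ (a<L).$$
Let $G_a$ be $G_0$ without $A_a\to B_a$. The DAGs $G_1,\dots,G_L$ have different skeletons. Their common moral graph is the skeleton of $G_0$, which has degree three.

Let $\mathcal M_a$ be the set of strictly positive distributions that are Markov to $G_a$, for $0\le a\le L$. For $a\geq1$ we have $\mathcal M_a\subseteq\mathcal M_0$, and a member of $\mathcal M_0$ lies in $\mathcal M_a$ exactly when $\operatorname{Cov}(A_a,B_a)=0$.

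For $0<w<1$, let $T_wP$ be $P$ multiplied by $1+wC_L$ and normalized. Since $G_0$ has no v-structures, being Markov to it is the same as factorizing over the cliques of its skeleton [7]. Hence $T_w$ is a homeomorphism of $\mathcal M_0$. For fixed $P$, the distributions $T_wP$ are distinct points on the segment between $P(\cdot\mid C_L=1)$ and $P(\cdot\mid C_L=-1)$.

We first find a line that meets every $\mathcal M_a$. Define $P_0\in\mathcal M_0$ by taking $A_1$ uniform and
$$\mathbb E[B_a\mid A_a]=\rho_aA_a,\qquad \mathbb E[C_a\mid A_a,B_a]=\tfrac13(A_a+B_a),\qquad \mathbb E[A_{a+1}\mid C_a]=\tfrac12C_a,$$
with $\rho_a\in(0,1)$. This distribution is invariant under flipping all signs, so its odd moments vanish. With $\eta_a=\prod_{b>a}(1+\rho_b)/6\in(0,1]$, we have
$$\mathbb E[A_aB_a]=\rho_a,\qquad \mathbb E[A_aC_L]=\mathbb E[B_aC_L]=\eta_a(1+\rho_a)/3 .$$
Therefore
$$\operatorname{Cov}_{T_wP_0}(A_a,B_a)=\rho_a-w^2\eta_a^2(1+\rho_a)^2/9 .$$
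At $w=w_a$, this is negative for $\rho_a=0$ and positive for $\rho_a=1$. Since $\eta_a$ depends only on the later $\rho_b$, we can choose $\rho_L,\dots,\rho_1$ in turn so that it vanishes at $w=w_a$. Each of these zeros is simple in $w$.

It remains to ensure faithfulness. By the implicit function theorem, there are disjoint intervals $J_a\subset(0,1)$ around the $w_a$, and an open neighborhood $\Omega$ of $P_0$ in $\mathcal M_0$, with the following property. For $P\in\Omega$, the function $w\mapsto\operatorname{Cov}_{T_wP}(A_a,B_a)$ has exactly one zero $w_a(P)$ in $J_a$, and this zero is continuous in $P$.

Let $\Omega_a$ be the set of $P\in\Omega$ for which $T_{w_a(P)}P\in\mathcal M_a$ is faithful to $G_a$. It is open by (F3). To see that it is dense, fix $P\in\Omega$ and put $w=w_a(P)$. By (F3), choose a faithful $P'\in\mathcal M_a$ arbitrarily close to $T_wP$. Then $\tilde P=T_w^{-1}P'$ is close to $P$ and lies in $\Omega$. Uniqueness of the zero gives $w_a(\tilde P)=w$, so $\tilde P\in\Omega_a$.

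The finitely many open dense sets $\Omega_a$ have a common member $P$. The distributions $T_{w_a(P)}P$ are the required points.

*Part (b).* Let $X_0$ be uniform on $\{1,\dots,L\}$. Given $X_0$, let $X_1,\dots,X_L\in\{\pm1\}$ be independent, with
$$\mathbb E[X_b\mid X_0]=(w-w_b)\,\mathbf 1[X_0=b].$$
The joint probability $L^{-1}2^{-L}\bigl(1+(w-w_{x_0})x_{x_0}\bigr)$ is affine in $w$, and it is positive for $0<w<1$. At $w=w_a$ the distribution is Markov to the DAG with edges $X_0\to X_b$ for all $b\ne a$. These DAGs have in-degree at most one and different moral graphs.

For faithfulness it suffices to check the d-connected pairs. Let $b,b'\ne a$ be distinct leaves, and let $\mathbf Z$ be a set of leaves not containing the pair under consideration. The mean $\mathbb E[X_b\mid X_0,\mathbf Z]$ is nonzero exactly when $X_0=b$, so $X_b$ depends on $X_0$ given $\mathbf Z$. Also $\mathbb E[X_bX_{b'}\mid\mathbf Z]=0$, whereas
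$$\mathbb E[X_b\mid \mathbf Z]=(w_a-w_b)\Pr(X_0=b\mid \mathbf Z)\ne0,$$
and likewise for $b'$. So $X_b$ and $X_{b'}$ are dependent given $\mathbf Z$. ∎

### A.2 Upper Bounds

We need two preliminary observations.

First, for $\nu$-almost every $x$, the function $Q\mapsto q(x)$ on $\mathcal Q$ belongs to $V_1$. Indeed, if $c\in\mathbb R^{\mathcal Q}$ is orthogonal to $V_1$, then $\sum_Qc_QQ=0$, so $\sum_Qc_Qq(x)=0$ almost everywhere. Apply this to a basis of the finite-dimensional space $V_1^\perp$.

Second, for $a\in\mathbb R^2$ and $A\in\mathbb R^{2\times2}$ we have $\langle\epsilon,a\otimes a\rangle=0$ and $(A\otimes A)\epsilon=\det(A)\epsilon$. Hence, for $u\in\mathcal I_k$,
$$\langle u,a^{\otimes2k}\rangle=0,\qquad A^{\otimes2k}u=\det(A)^k\,u. \tag{3}$$
Moreover $\dim\mathcal I_k\ge\mathrm{Cat}_k$. To see this, take a noncrossing pairing of $2k$ positions and place a copy of $\epsilon$ on each pair. The lexicographically first nonzero entry of this tensor is indexed by the word with $0$ at the left ends and $1$ at the right ends. These words differ for the $\mathrm{Cat}_k$ noncrossing pairings, so the tensors are linearly independent.

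**Proof of Lemma 4.1.** Put $u_i=u_e$ for $i\in e\in F$, and regard $u_i$ as a function on $\{0,1\}^{2k}$. Draw $y^0,y^1$ independently from $\nu$. For $b\in\{0,1\}^U$, let $x(b)$ have coordinate $y_i^{b_i}$ for $i\in U$ and coordinate $y_i^0$ otherwise. Let $z$ be the part of $y^0$ outside $U$. Define
$$h(Q')=\sum_{b^1,\dots,b^{2k}\in\{0,1\}^U}\ \prod_{i\in U}u_i(b_i^1,\dots,b_i^{2k})\ \prod_{l=1}^{2k}q'(x(b^l)).$$
Each $x(b)$ has law $\nu$. So, almost surely, $h\in V_{2k}$ and each of the finitely many almost-everywhere identities used below holds at all points $x(b)$.

By (F1), the blocks $X_C$, for the components $C$ of $H(Q')$ induced on $U$, are mutually independent given the variables outside $U$. Thus
$$q'(x(b))=q'(z)\prod_Cq'(x(b)_C\mid z).$$
The sum defining $h$ factorizes accordingly, as $h(Q')=q'(z)^{2k}\prod_Ch_C$.

If $C=\{i\}$, put $a_\beta=q'(y_i^\beta\mid z)$. Then $h_C=\langle u_i,a^{\otimes2k}\rangle=0$ by (3). If $C=\{i,j\}$, put $A_{\beta\gamma}=q'(y_i^\beta,y_j^\gamma\mid z)$. Then
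$$h_C=\langle u_i,A^{\otimes2k}u_j\rangle=\det(A)^k\langle u_i,u_j\rangle .$$
This proves (i) and (ii).

For $Q$ itself, the components are the edges of $F$, so $h(Q)=q(z)^{2k}\prod_{e\in F}\det(A_e)^k$. Let $e=\{i,j\}\in F$ and $B=N[e]\setminus e$. The set $B$ is disjoint from $U$. By (F1), the conditional density of $X_e$ given the variables outside $U$ equals $q(x_i,x_j\mid x_B)$, and so does its conditional density given all other variables. Hence $\det(A_e)$ is almost surely a function of the coordinates of $y^0,y^1$ in $N[e]$.

If $\det(A_e)$ vanished almost surely, integrating it over $y_i^1$ and $y_j^1$ would give
$$q(x_i,x_j\mid x_B)=q(x_i\mid x_B)\,q(x_j\mid x_B)$$
almost everywhere. This contradicts $e\in H(Q)$. So each event $\{\det(A_e)\ne0\}$ has positive probability. These events are independent, because the sets $N[e]$ are disjoint. Thus $h(Q)\ne0$ with positive probability, and we fix such a pair $y^0,y^1$. ∎

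We will use the following count. In a graph of maximum degree at most $\Delta'$, where $\Delta'\ge1$, the number of vertices within distance two of an edge is at most
$$2+2(\Delta'-1)+2(\Delta'-1)^2\le2\Delta'^2. \tag{4}$$
Two distinct edges $e,f$ *conflict* if $N[e]\cap N[f]\neq\emptyset$. In that case $f$ has an endpoint within distance two of $e$.

**Proof of Lemma 4.2.** If $E_0$ is empty, take the constant $1$. Otherwise, call $(e,W)$ a *configuration* if $e\in E_0$, $W\subseteq U(E_0)\setminus e$ and $|W|\le\Delta$. There are at most $t(2t)^\Delta<(2t)^{2\Delta}$ configurations. A set $F\subseteq E_0$ *covers* $(e,W)$ if $e\in F$ and $U(F)\cap W=\emptyset$.

Select each edge of $E_0$ independently with probability $p=1/(3\Delta^3)$. Let $F$ consist of the selected edges that conflict in $H(Q)$ with no other selected edge. Then $F$ is scattered.

By (4), at most $2\Delta^3-1$ edges conflict with a given $e$. At most $\Delta^2$ edges of $E_0$ touch $W$. If $e$ is selected and none of these edges is, then $F$ covers $(e,W)$. This has probability at least
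$$p(1-p)^{3\Delta^3-1}\ge p/\mathrm e .$$
Draw $\tau=\lceil17\Delta^4\ln(2t)\rceil$ such sets independently. Since $17>6\mathrm e$, the expected number of uncovered configurations is less than
$$(2t)^{2\Delta}\exp(-\tau p/\mathrm e)\le1 .$$
So some choice of $\tau$ scattered sets covers all configurations.

Apply Lemma 4.1 with $k=1$ to each of these sets, and multiply the resulting statistics. The product has order $2\tau=D(t,\Delta)$ and is nonzero at $Q$. Suppose $H(Q')$ lacks $e=\{i,j\}\in E_0$. Let $W$ be the set of neighbors of $i$ in $H(Q')$ that lie in $U(E_0)$. Then $(e,W)$ is a configuration, and some $F$ covers it. The vertex $i$ is isolated in the subgraph of $H(Q')$ induced on $U(F)$, so that factor vanishes at $Q'$.

If $\Delta=1$, then $E_0$ is itself scattered. Since $\dim\mathcal I_k\ge t$, we can label its edges by orthonormal vectors in $\mathcal I_k$ and apply Lemma 4.1 once. Suppose $H(Q')$ lacks $\{i,j\}\in E_0$. In the subgraph induced on $U(E_0)$, either $i$ is isolated, or it forms a component with an endpoint of another edge of $E_0$. In both cases the statistic vanishes. ∎

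**Proof of Theorem 4.3.** Suppose $\sum_Qc_QQ^{\otimes n}=0$ with $c\ne0$. Replace $\mathcal Q$ by the support of $c$, which preserves the hypotheses, and run Algorithm 1.

*The statistic $h_1$.* Each iteration at least halves $\mathcal H$ and leaves it nonempty, so $|E_0|\le t$. At the end, $\mathcal H$ consists exactly of the original graphs that contain $E_0$. Lemma 4.2 gives $h_1$, of order $D(t,\Delta)$, or of order $2k$ if $\Delta=1$.

*The statistic $h_2$.* Let $\bar H$ be the union of the graphs in the final $\mathcal H$. By the stopping rule, every edge of $\bar H$ occurs in more than half of these graphs. The average degree of a vertex over $\mathcal H$ is at most $\Delta$, so its degree in $\bar H$ is at most $2\Delta-1$.

By (4), each edge of $H$ conflicts in $\bar H$ with fewer than $8\Delta^3$ other edges of $H$. Greedy coloring splits the edges of $H$ into at most $8\Delta^3$ classes that are scattered in $\bar H$, and hence in $H$. If $\Delta=1$, then $\bar H$ is a matching and one class suffices. Let $h_2$ be the product of the statistics that Lemma 4.1 gives for these classes with $k=1$. It is nonzero at $Q$. Its order is at most $16\Delta^3$, or at most $2$ if $\Delta=1$.

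Let $H(Q')\in\mathcal H\setminus\{H\}$. Since $H$ is maximal, $H(Q')$ lacks some edge $\{i,j\}$ of $H$. Let $F$ be the class of this edge. The only $\bar H$-neighbor of $i$ in $U(F)$ is $j$, and $H(Q')\subseteq\bar H$. So $i$ is isolated in the subgraph of $H(Q')$ induced on $U(F)$, and $h_2(Q')=0$.

*The statistic $h_3$.* At most $K-1$ other regimes $Q'$ have graph $H$. For each, choose an event $A$ with $Q(A)\ne Q'(A)$. The statistic $P\mapsto P(A)-Q'(A)$ has order one, vanishes at $Q'$, and is nonzero at $Q$. Let $h_3$ be the product of these statistics.

Now $h=h_1h_2h_3$ lies in $V_n$ and is nonzero only at $Q$. By (1), $c_Qh(Q)=0$, a contradiction. ∎

### A.3 Proofs of the Remaining Results

**Proof of Theorem 3.2.** For the upper bounds, take two models in $\mathcal C(R,K,\Delta)$ with the same episode law. Together their regimes have at most $2R$ graphs, each shared by at most $2K$ regimes. Apply Theorem 4.3 to this union, with $t=\lfloor\log_2(2R)\rfloor\le2^{\ell+1}$. Linear independence forces the two frequency vectors to agree.

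Since $\ell\ge2$, we have $\ln(2t)\le2\ell$. The required length is therefore at most
$$2K+1+68\Delta^4\ell+16\Delta^3\le2K+80\Delta^4\ell .$$
For $\Delta=1$ it is $2K+2k+1$. The bound $\mathrm{Cat}_k\ge4^k/((k+1)(2k+1))$ lets us take $2k=\ell+O(\log\ell)$.

For the lower bound in terms of $\ell$, let $m=\lfloor2^\ell/\ell\rfloor\ge2^\ell/(2\ell)$. Then $\log_2m!\le m\ell\le\log_2R$, so the models of Theorem 3.3(a) lie in $\mathcal C(R,1,1)$. Hence $2^{n^*}\ge m$, which gives $n^*\ge\ell-\log_2\ell-1$.

For the lower bound $2K$, take the densities $1+w\operatorname{sgn}(x_1)\operatorname{sgn}(x_2)$ with respect to $\nu$, at $w=a/(2K+1)$ for $a=0,\dots,2K$. The blanket graph is empty for $a=0$ and is a single edge otherwise. Lemma A.1 gives two models in $\mathcal C(2,K,1)$ that agree for all $n\le2K-1$. Only one of them contains the empty graph. ∎

**Proof of Corollary 3.5.** A regime has density proportional to $p(x)g(x_T)$, where $p$ is the density of its context, $g>0$ and $|T|\le d$. The variables $X_i$ and $X_j$ are independent given the rest exactly when the density is a product of a function free of $x_i$ and a function free of $x_j$. If $\{i,j\}\not\subseteq T$, multiplying or dividing by $g$ preserves this form.

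The blanket graph of a regime therefore differs from the moral graph of its context only on pairs inside $T$. Its degree is at most $\Delta+d-1$. Regimes of different contexts have different blanket graphs, because their moral graphs differ in more than $2\binom d2$ edges. The model thus lies in $\mathcal C(RK,K,\Delta+d-1)$, and Theorem 3.2 applies. For $d=1$, the blanket graph of each regime equals the moral graph of its context, which gives the last claim. ∎

**Proof of Theorem 3.6.** Let $Q$ be a regime of the first model. Apply Lemma 4.2 to the regimes of both models, with $E_0$ the set of all edges of $H(Q)$ and $t=M\Delta/2$. The resulting statistic $h$ satisfies $h^2\in V_n$.

The mean of $h^2$ under the first model is positive. By (1), so is its mean under the second. Hence the second model has a regime at which $h$ is nonzero, and the blanket graph of that regime contains $H(Q)$. By symmetry, every graph of either model is contained in a graph of the other, so their maximal graphs coincide. ∎
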